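\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pq}{\mathcal{P}_q}
\newcommand{\risk}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Sweep Differences: Minimax Gradient Recovery\\ under Noise and Smooth Temporal Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When evaluations are made one at a time on a drifting baseline, a derivative-free method has to separate the gradient from both the drift and the higher-order terms of the objective. We determine how accurately this can be done with a given number of evaluations. Let the objective be an arbitrary polynomial of degree $q$ in $n$ variables, let the $p$th derivative of the drift be bounded by $L$, and let the noise level be $\sigma$. With $m=qn+k$ evaluations within distance $h$ of the center, where $k\ge(p-q+1)_+$, the minimax root-mean-square error over all adaptive randomized procedures is
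\[
\frac{n}{h\sqrt m}\Bigl[\sigma+L\Bigl(\frac{m}{k+1}\Bigr)^{(p-q+1/2)_+}\Bigr]
\]
up to factors depending only on $p$ and $q$. The upper bound comes from a family of $q$-point differentiation formulas of order $q$ whose weights are alternating binomial coefficients. These formulas cancel polynomial drift of degree $q-2$ with no additional evaluation. The lower bound rests on the fact that every design of length $qn+k$ that determines the gradient contains at least $n-2k$ disjoint collinear stencils. For quadratic objectives, drift with bounded second derivative, and the customary budget $2n+1$, the optimal error is of order $(\sqrt n\,\sigma+nL)/h$, and sampling only along the coordinate axes loses a factor $\sqrt n$ in the drift term.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many physical experiments the baseline of the instrument moves while a finite-difference stencil is being evaluated. The experimenter can spend evaluations on tracking the baseline, for instance by returning to a reference point. The experimenter can also spend them on removing curvature from the gradient estimate, as central differences do. When evaluations are expensive, one would like to know whether these two costs must be paid separately.

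We study this question for the gradient of $f:\R^n\to\R$ at the origin. A \emph{procedure} with budget $m$ and radius $h$ chooses, at each time $t=1,\dots,m$, a point $d_t$ with $\|d_t\|\le h$ and observes
\begin{equation}\label{eq:oracle}
F_t=f(d_t)+\mu(t)+\varepsilon_t .
\end{equation}
The $\varepsilon_t$ are independent $N(0,\sigma^2)$ variables, with $\sigma\ge0$. The point $d_t$ may be any measurable function of a random seed and the earlier observations, and the output $\hat g$ any measurable function of the seed and all observations. The sequence $\mathbf d=(d_1,\dots,d_m)$ is the \emph{design}. The drift is fixed in advance and belongs to
\[
\mathcal M_p=\{\mu\in C^p(\R):\ |\mu^{(p)}|\le L\},\qquad p\ge1,\quad L>0 .
\]
A difference formula has order $q\ge 1$ when it is exact on the space $\Pq$ of polynomials of degree at most $q$. Accordingly, we define the minimax risk of order-$q$ gradient recovery by
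\begin{equation}\label{eq:risk}
\risk(m)=\inf_{\text{procedures}}\ \sup_{f\in\Pq,\ \mu\in\mathcal M_p}\bigl(\E\|\hat g-\nabla f(0)\|^2\bigr)^{1/2}.
\end{equation}
Neither the coefficients of $f$ nor the lower derivatives of $\mu$ are bounded. A lower bound on $\risk(m)$ therefore applies to every class of objectives defined by a bound on the derivatives of order $q+1$.

Without drift, standard formulas of order $q$ use $qn$ or $qn+1$ evaluations \cite{BCS}. The minimax efficiency of central differences is analyzed in \cite{LLZ}, and nonorthogonal stencils adapted to a known Hessian are constructed in \cite{CASG}. Randomized estimators tolerate non-centered disturbances of bounded size \cite{APT}, and recent guarantees for time-varying direct search depend on the one-step variation of the objective \cite{RB}. Both quantities are unbounded on $\mathcal M_p$ when $p\ge2$. In experimental design and metrology, polynomial drift is cancelled by reordering or repeating measurements at fixed levels \cite{CC,Yashchuk}, or by filtering an alternating sequence of measurements \cite{SS}. The closest work is the TOBYQA method of Yao and Xie \cite{YX}, which adds a time column to Powell's quadratic model on $2n+1$ samples \cite{Powell}. They show that affine drift leaves the recovered gradient unchanged. For $p=2$ they bound the drift bias by a geometry-dependent multiple of $L\tau_{\max}^2$, where $\tau_{\max}$ is the temporal span of the samples. To our knowledge, the best accuracy attainable with a given budget has not been studied.

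The difficulty is that drift and curvature can produce the same data. On the initial stencil of \cite{YX}, a linear drift cannot be told apart from a convex quadratic with nonzero gradient (Section~\ref{sec:tobyqa}). An estimator that ignores the first must therefore err on the second. One can avoid this by adding samples until the drift is identified, but identifying the drift is more than the problem requires. It is enough to place the samples so that the drift looks like a polynomial whose gradient at the center is zero.

We construct such designs from what we call \emph{sweeps}. A sweep moves monotonically along a line, at a pace chosen so that a divided difference of the observations \emph{in time} is an order-$q$ derivative \emph{in space}. We then prove that these designs are optimal. Write
\begin{equation}\label{eq:params}
k=m-qn,\qquad r=(p-q+1)_+,\qquad \alpha=(p-q+\tfrac12)_+ .
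\end{equation}
Our main result, Theorem~\ref{thm:main}, states that for all $k\ge r$,
\begin{equation}\label{eq:rate}
\risk(m)\asymp\frac{n}{h\sqrt m}\Bigl[\sigma+L\Bigl(\frac m{k+1}\Bigr)^{\alpha}\Bigr].
\end{equation}
Here and below, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $p$ and $q$. By \eqref{eq:rate}, drift acts like noise whose level is determined by the fraction of spare evaluations, however long the stencil takes to evaluate. If $q>p$, it acts like noise of level $L$ already at $m=qn$, the budget that is necessary without drift. If $q\le p$, at least one more evaluation is necessary. For $0<k<r$ we prove only the lower bound. Remark~\ref{rem:window} settles these budgets when $p\le2$ and gives an arithmetic example of what can happen for larger $p$.

\section{The Sweep Algorithm}\label{sec:alg}

We first construct the one-dimensional formulas and then choose the lines on which to apply them. Until Section~\ref{sec:complexity} all proofs take $h=1$; the general case follows on replacing $f$ by $f(h\,\cdot)$. Unmarked norms are Euclidean or spectral.

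\subsection{Differentiation Formulas with Prescribed Weights}

Usually the nodes of a difference formula are given and the weights are computed. Here the timestamps will dictate the weights, and we have to find the nodes. Fix $s\in\{0,\dots,q\}$. For $w\in\R^q$ put
\[
S_j=w_1+\dots+w_j\quad(j\le s),\qquad S_j=w_j+\dots+w_q\quad(j>s).
\]
The map $w\mapsto S$ is a linear bijection. Define
\begin{align*}
\mathcal C_s&=\{w\in\R^q:\ (-1)^jS_j>0\text{ for all }j\},\\
\mathcal N_s&=\{a\in\R^q:\ a_1<\dots<a_s<0<a_{s+1}<\dots<a_q,\ \|a\|=1\}.
\end{align*}

\begin{theorem}\label{thm:nodes}
For every $w\in\mathcal C_s$ there is a unique $a\in\mathcal N_s$ such that
\begin{equation}\label{eq:moments}
\sum_{i=1}^q w_ia_i^e=0,\qquad e=2,\dots,q .
\end{equation}
It depends continuously on $w$ and satisfies $\sum_iw_ia_i\ne0$.
\end{theorem}

\begin{proof}
The case $q=1$ is trivial, so let $q\ge2$. For $a$ in the closure of $\mathcal N_s$, let $I_1,\dots,I_q$ be the consecutive open intervals, possibly empty, between the points $a_1,\dots,a_s,0,a_{s+1},\dots,a_q$. Let $\Sigma$ equal $S_j$ on $I_j$ and zero elsewhere. If $\varphi(0)=0$ and $\varphi'(x)=xu(x)$, then writing $\varphi(a_i)=\int_0^{a_i}\varphi'$ gives
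\[
\sum_iw_i\varphi(a_i)=\int\Sigma(x)\,|x|\,u(x)\,dx .
\]
Thus \eqref{eq:moments} says that this integral vanishes for every polynomial $u$ of degree at most $q-2$. If $\Sigma\ne0$ had at most $q-2$ sign changes, we could choose such a $u\neq0$ with $\Sigma u\ge0$, and the integral would be positive. Hence
\begin{equation}\label{eq:signs}
\text{\eqref{eq:moments} and }\Sigma\ne0\ \Longrightarrow\ \text{all $I_j$ are nonempty and the $S_j$ strictly alternate in sign.}
\end{equation}

Let $\mathcal W_s$ be the set of unit vectors in $\mathcal C_s$. For $a\in\mathcal N_s$ the nodes are distinct and nonzero, so the solutions $w$ of \eqref{eq:moments} form a line. By \eqref{eq:signs}, this line meets $\mathcal W_s$ in exactly one point $\Phi(a)$. The map $\Phi:\mathcal N_s\to\mathcal W_s$ is continuous, and we show that it is a homeomorphism.

Each entry $w_i$ of a vector in $\mathcal C_s$ is nonzero, being either $S_i$ or the difference of $S_i$ and a neighbor of opposite sign. The Jacobian $(e\,w_ia_i^{e-1})$ of \eqref{eq:moments} with respect to $a$ therefore has rank $q-1$. At a solution its kernel is spanned by $a$, so it is invertible on the tangent space of the sphere. By the implicit function theorem, $\Phi$ is a local homeomorphism.

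Next suppose that $\Phi(a^{(l)})\to w\in\mathcal W_s$. A subsequence of $a^{(l)}$ converges to a unit vector $a$ in the closure of $\mathcal N_s$, and $(a,w)$ satisfies \eqref{eq:moments}. Some $I_j$ is nonempty and all $S_j$ are nonzero, so \eqref{eq:signs} gives $a\in\mathcal N_s$. Thus $\Phi$ is proper, and is therefore a covering map. Each of $\mathcal N_s$ and $\mathcal W_s$ is the intersection of the sphere with an open simplicial cone, so both are connected and simply connected. The covering has one sheet.

Finally, $\sum_iw_ia_i\ne0$ because the matrix $(a_i^e)_{1\le e,i\le q}$ is nonsingular.
\end{proof}

\begin{remark}
Equations \eqref{eq:moments} describe a meromorphic differential on the sphere with residues $w_i$ at the points $a_i$, a double pole at $0$, and a single zero at infinity. The complex solutions of such problems are counted in \cite{GT,CP}. We need solutions that are real, ordered and continuous in $w$, and have therefore argued directly.
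\end{remark}

\subsection{Sweeps}

The divided difference of $\mu$ on a finite set of times is $\sum_t\omega_t\mu(t)$, where $\omega_t=\prod_{t'\ne t}(t-t')^{-1}$. We apply it to a block of $q$ consecutive times together with $r$ further times, called \emph{anchors}, at which the center is evaluated. Note that $q+r=\max\{q,p+1\}\ge2$.

\begin{proposition}\label{prop:sweep}
Let $B$ consist of $q$ consecutive integers, let $O$ be a set of $r$ other integers, and let $\omega_t$ be the divided-difference weights on $B\cup O$. There are $\lambda\in\R$ and nodes $a_t\in[-1,1]$, with $a_t=0$ for $t\in O$, such that
\begin{equation}\label{eq:sweep}
\lambda\sum_{t\in B\cup O}\omega_t\varphi(a_t)=\varphi'(0)\qquad\text{whenever }\deg\varphi\le q .
\end{equation}
Moreover $|\lambda\omega_t|\lesssim1$ for $t\in B$, uniformly in $B$ and $O$.
\end{proposition}

\begin{proof}
Translate so that $B=\{1,\dots,q\}$. The weights alternate in sign on $B$, and their moduli are
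\[
x_i=\Bigl[(i-1)!\,(q-i)!\prod_{c\in O}|i-c|\Bigr]^{-1}.
\]
Each ratio $x_{i+1}/x_i$ lies between $(2^rq)^{-1}$ and $2^rq$. For $1<i<q$,
\[
\frac{x_i^2}{x_{i-1}x_{i+1}}=\frac{i}{i-1}\cdot\frac{q-i+1}{q-i}\prod_{c\in O}\Bigl(1-\frac1{(i-c)^2}\Bigr).
\]
The distances from $i$ to the anchors on the left of $B$ are distinct integers, each at least $i$. These anchors contribute a factor of at least
\[
\prod_{D=i}^{i+r-1}\Bigl(1-\frac1{D^2}\Bigr)=\frac{i-1}{i}\cdot\frac{i+r}{i+r-1}.
\]
The same bound holds on the right with $q-i+1$ in place of $i$. Hence $x_i^2\ge(1+\frac1{q+r})x_{i-1}x_{i+1}$. The vector $x/x_1$ therefore lies in a compact set $\mathcal K$, depending only on $q$ and $r$, of positive vectors whose consecutive ratios strictly decrease.

For each $y\in\mathcal K$ there is an $s$ with $y_1<\dots<y_s$ and $y_{s+1}>\dots>y_q$. Put $w_i=(-1)^iy_i$. Induction from each end shows that $0<(-1)^jS_j\le y_j$, so $w\in\mathcal C_s$. Since $\mathcal C_s$ is open, Theorem~\ref{thm:nodes} supplies nodes for all vectors near $y$, with $|\sum_iw_ia_i|$ bounded away from zero. Finitely many such neighborhoods cover $\mathcal K$. We can thus choose nodes for $y=x/x_1$ with $|\sum_iw_ia_i|\gtrsim1$.

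Set $\lambda=1/\sum_{t\in B}\omega_ta_t$. Then $|\lambda\omega_i|=|w_i|/|\sum_jw_ja_j|\lesssim1$. Identity \eqref{eq:sweep} holds for $\varphi=x$ by the choice of $\lambda$, for $x^2,\dots,x^q$ by \eqref{eq:moments}, and for constants because $\sum_{t\in B\cup O}\omega_t=0$.
\end{proof}

\begin{remark}
For $r=0$ the weights are proportional to $(-1)^i\binom{q-1}{i-1}$. Thus for every $q\ge2$ there is a $q$-point formula of order $q$ that cancels every polynomial drift of degree $q-2$. This degree is the best possible, since no nonzero functional on $q$ times annihilates all polynomials of degree $q-1$. The case $q=2$ is the central difference. The next two cases are written out in Section~\ref{sec:formulas}.
\end{remark}

\subsection{Anchors and Sweep Directions}\label{sec:group}

A \emph{group} of size $N$ estimates a gradient in $\R^N$ from $T=qN+r$ consecutive evaluations. Its schedule consists of $N$ blocks $B_1,\dots,B_N$ of length $q$ and a common set $O$ of $r$ anchors. For $l=0,\dots,r-1$, one anchor is inserted after the first $\lfloor lN/r\rfloor$ blocks. Distinct anchors are then at least $1+\lfloor N/r\rfloor>N/r$ apart.

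Let $\lambda_j$, $\omega_{j,t}$ and $a_t$ be given by Proposition~\ref{prop:sweep} for $B_j\cup O$. For an invertible $N\times N$ matrix $V$ with rows $v_j^\top$, the group queries $0$ at the anchors and $a_tv_j$ at the times $t\in B_j$. It returns
\begin{equation}\label{eq:estimate}
WF:=V^{-1}y,\qquad y_j=\lambda_j\sum_{t\in B_j\cup O}\omega_{j,t}F_t .
\end{equation}

If $r=0$ we take $V=I$. If $r\ge1$, then $B_j\cup O$ has $p+1$ elements; let $D_j$ be its diameter. The B-spline representation of divided differences \cite{deBoor} gives
\begin{equation}\label{eq:peano}
\lambda_j\sum_t\omega_{j,t}\mu(t)=\int K_j\,\mu^{(p)},\qquad K_j=\frac{\lambda_j}{p!}\beta_j,\qquad 0\le\beta_j\le\frac p{D_j},\qquad\int\beta_j=1,
\end{equation}
with $\beta_j$ supported in the convex hull of $B_j\cup O$. Let $G_{ij}=\int K_iK_j$ and $\kappa^2=\max_jG_{jj}$, and set
\begin{equation}\label{eq:V}
V=\Bigl(\frac12I+\frac1{2\kappa^2}G\Bigr)^{1/2}.
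\end{equation}
Then $\|v_j\|^2=(V^2)_{jj}\le1$, so all queries lie in the unit ball, and $\|V^{-1}\|\le\sqrt2$. Under \eqref{eq:V}, sweeps with similar drift errors receive correlated directions, and $V^{-1}$ shrinks the error that they share. Factorizations play a similar role in the matrix mechanism for private queries \cite{Li}.

\subsection{Algorithm Summary}

The complete procedure uses neither $L$ nor $\sigma$. Put $m_0=(q+r)n$.

\medskip
\noindent\textbf{Algorithm 1. The Sweep Algorithm} (budget $m=qn+k$, with $k\ge r$)
\begin{enumerate}
\item Set $b=n$ if $r=0$, and $b=\min\{n,\lfloor k/r\rfloor\}$ otherwise. Split the coordinates into $b$ nonempty sets of size at most $\lceil n/b\rceil$.
\item A \emph{pass} runs one group in each of these coordinate subspaces and concatenates the estimates \eqref{eq:estimate}. It takes $qn+rb\le m$ evaluations.
\item If $m\le m_0$, return the result of one pass.
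\item Otherwise make $\lfloor m/m_0\rfloor$ passes. For each pass draw an independent uniform sign, and multiply both its query points and its result by that sign. Return the average.
\end{enumerate}

\section{Theoretical Properties of the Designs}\label{sec:properties}

We now bound the error of a group. We then show that collinear stencils, which were a choice in Section~\ref{sec:alg}, are forced when the budget is close to $qn$.

\subsection{Error Decomposition for a Group}

\begin{proposition}\label{prop:group}
The recovery operator $W$ of a group of size $N$ has the following properties.
\begin{enumerate}
\item[\rm(i)] It maps the values of each polynomial $f$ of degree at most $q$ to $\nabla f(0)$.
\item[\rm(ii)] $\|We\|\lesssim\sqrt N\,\|e\|_\infty$ for every $e\in\R^T$, and $\E\|W\varepsilon\|^2\lesssim N\sigma^2$.
\item[\rm(iii)] $\|W\mu\|\lesssim LN^{\alpha+1/2}$ for every $\mu\in\mathcal M_p$.
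\end{enumerate}
\end{proposition}

\begin{proof}
For part (i), apply \eqref{eq:sweep} to $\varphi(a)=f(av_j)$. This gives $y=V\nabla f(0)$.

For part (ii), let $c\in O$ and $t\in B_j$. The spacing of the anchors gives
\[
\frac{|\omega_{j,c}|}{|\omega_{j,t}|}\le(q-1)!\prod_{c'\in O\setminus\{c\}}\frac{|t-c'|}{|c-c'|}\le(q-1)!\Bigl(\frac{rT}N\Bigr)^{r-1}\lesssim1 .
\]
Each $y_j$ is therefore a combination of $q+r$ observations with coefficients of size $\lesssim1$. Both claims follow from $\|V^{-1}\|\le\sqrt2$.

For part (iii), suppose first that $r=0$, so that $\alpha=0$ and $q-1\ge p$. The drift contributes to $y_j$ a bounded multiple of a difference of order $q-1$, and $|\Delta^{q-1}\mu|\le2^{q-1-p}L$. Hence $\|W\mu\|\lesssim L\sqrt N$.

Now let $r\ge1$, so that $\alpha+\frac12=r$. For $t\in B_j$ we have $|\lambda_j|\lesssim|\omega_{j,t}|^{-1}\lesssim D_j^r$. By \eqref{eq:peano}, $\int\beta_j^2\le p/D_j$, and so $\kappa\lesssim T^{r-1/2}$. Let $\mathsf K$ map a square-integrable function $u$ on the time interval of the group to $(\int K_ju)_j$. Then $\mathsf K\mathsf K^*=G\preceq2\kappa^2V^2$, so $\|V^{-1}\mathsf K\|\le\sqrt2\kappa$. Consequently
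\[
\|W\mu\|=\|V^{-1}\mathsf K\mu^{(p)}\|\le\sqrt2\,\kappa L\sqrt T\lesssim LN^r. \qedhere
\]
\end{proof}

\subsection{Structure of Short Designs}

\begin{definition}
A design is \emph{determining} if every $f\in\Pq$ that vanishes at $0,d_1,\dots,d_m$ has $\nabla f(0)=0$. Its \emph{data space} is
\[
\mathcal D=\{(f(d_t))_{t=1}^m:\ f\in\Pq,\ f(0)=0\}\subseteq\R^m .
\]
A \emph{line stencil} is a set $B$ of $q$ times, not necessarily consecutive, such that $d_t=a_tv$ for $t\in B$, with $\|v\|=1$ and the $a_t$ distinct and nonzero.
\end{definition}

A finite family of nonzero vectors is \emph{connected} if it cannot be partitioned into two nonempty parts whose spans intersect only in $0$. We use the splitting theorem of Lovitz and Petrov \cite[Theorem~4]{LP}; a related Kneser-type inequality is \cite[Theorem~3.3]{MZ}. It states that a connected family of at least two nonzero product tensors $z_t=x_{t,1}\otimes\dots\otimes x_{t,q}$, with $q\ge2$, satisfies
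\begin{equation}\label{eq:split}
\dim\spn\{z_t\}_t\ \ge\ 1+\sum_{i=1}^q\bigl(\dim\spn\{x_{t,i}\}_t-1\bigr).
\end{equation}

\begin{theorem}\label{thm:structure}
If a design of length $m=qn+k$ is determining, then $k\ge0$, the space $\mathcal D$ has codimension at most $k$, and the design contains at least $n-2k$ disjoint line stencils.
\end{theorem}

\begin{proof}
Let $U$ and $Q$ be the subspaces of $\R^m$ spanned by the value vectors of the monomials of degree $1$ and of degrees $2,\dots,q$, respectively. Then $\mathcal D=U+Q$, and the hypothesis says that $\dim U=n$ and $U\cap Q=\{0\}$. For $q=1$ all three claims follow from $\dim U=n$, so let $q\ge2$.

For each $t$ with $d_t\ne0$, put $z_t=d_t\otimes d_t\otimes(1,d_t)^{\otimes(q-2)}$. The entries of $z_t$ are the monomials of degrees $2,\dots,q$ in $d_t$. Hence $Q$ consists of the value vectors of linear functionals on the $z_t$, extended by zero where $d_t=0$. Partition these times into sets $B_j$ that index connected families whose spans form a direct sum. Let $U_j$ and $Q_j$ be the restrictions of $U$ and $Q$ to $B_j$. A functional can be prescribed independently on each summand, so $Q=\bigoplus_jQ_j$. Put
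\[
n_j=\dim U_j,\qquad b_j=\dim(U_j+Q_j)-\dim Q_j\le n_j .
\]
The natural map $U\to\bigoplus_j(U_j+Q_j)/Q_j$ has kernel $U\cap Q=\{0\}$, so $\sum_jb_j\ge n$.

From now on consider only indices with $b_j\ge1$. No linear form equals $1$ at all points $d_t$ with $t\in B_j$, since multiplying by it would give $U_j\subseteq Q_j$. Therefore $|B_j|\ge2$, and the vectors $(1,d_t)$, $t\in B_j$, span a space of dimension $n_j+1$. By \eqref{eq:split},
\begin{equation}\label{eq:blocks}
\dim Q_j\ge qn_j-1,\qquad |B_j|\ge\dim(U_j+Q_j)\ge b_j+qn_j-1 .
\end{equation}
The first inequality gives $\dim Q_j\ge(q-1)b_j$. Thus $\dim\mathcal D=n+\dim Q\ge qn$, which proves the first two claims.

By \eqref{eq:blocks}, $|B_j|\ge q$. If equality holds, then $b_j=n_j=1$ and $U_j+Q_j=\R^{B_j}$. The points are then distinct and lie on a line through $0$, so $B_j$ is a line stencil. Let $J$ be the number of these indices. Every other index satisfies $|B_j|\ge(q+\frac12)b_j$: for $b_j=1$ because $|B_j|\ge q+1$, and for $b_j\ge2$ because $|B_j|\ge(q+1)b_j-1$. Hence $m\ge qJ+(q+\frac12)(n-J)$, that is, $J\ge n-2k$.
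\end{proof}

\begin{remark}
For $q,n\ge2$, the number $qn$ also appears as the Waring rank of $x_0^{q-1}(x_1^2+\dots+x_n^2)$ \cite[Proposition~4.4]{CCCGW}. The bound $m\ge qn$ is a close relative of that result. For the drift problem we need the description of designs slightly longer than $qn$.
\end{remark}

\section{Minimax and Complexity Analysis}\label{sec:minimax}

To prove the lower bound, we construct smooth drifts whose effect on the data can be cancelled by a change of objective. Which drifts have this property depends on the design, and an adaptive procedure chooses the design from the data. We begin with an inequality that allows for this dependence.

\subsection{Priors and an Information Inequality}

Fix a smooth function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Let $\phi(x)=\cos^2(\pi x/2)$ on $[-1,1]$ and $\phi=0$ elsewhere. This is a $C^1$ density with Fisher information $\pi^2$. We use independent, identically distributed disturbances $\zeta_t$ of two kinds.
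\begin{enumerate}
\item[(a)] If $\sigma>0$, take $\zeta_t=\varepsilon_t$. The Fisher information is $I_*=\sigma^{-2}$.
\item[(b)] Take $\zeta_t$ with density $\delta^{-1}\phi(\cdot/\delta)$, where $\delta=L/(4\|\chi^{(p)}\|_\infty)$, so that $I_*=\pi^2\delta^{-2}$. These are the values of the random drift $\sum_t\zeta_t\chi(\cdot-t)$, whose $p$th derivative is bounded by $L/2$. In this case we regard the $\varepsilon_t$ as part of the seed of the procedure.
\end{enumerate}
In either case let $\phi_*$ be the density of $\zeta_t$, and let $\xi_t=(\phi_*'/\phi_*)(\zeta_t)$, which has mean zero and variance $I_*$. For a random vector $X$, write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The next lemma is a form of the van Trees inequality \cite{GL}.

\begin{lemma}[Design-dependent directions]\label{lem:trees}
Let $\vartheta\in\R^D$ be independent of $\zeta$ and have independent coordinates, each Gaussian or with density $\phi$. Let $P_0$ be its density. Suppose a procedure observes $y_t=u_t(d_t)^\top\vartheta+\zeta_t$, with each $u_t$ continuous, and let $A=A(\mathbf d)$ have rows $u_t(d_t)^\top$. Let $\Gamma\in\R^{n\times D}$, and let $Z=Z(\mathbf d)\in\R^{D\times n}$ be bounded and measurable. If $\mathcal E=\|\hat g-\Gamma\vartheta\|_{L^2}$ is finite, then
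\[
\E\tr(\Gamma Z)\le\mathcal E\,\bigl(\|Z^\top\nabla\log P_0(\vartheta)\|_{L^2}+\|(AZ)^\top\xi\|_{L^2}\bigr).
\]
\end{lemma}

\begin{proof}
Given the seed, the pair $(\vartheta,y)$ has density $P=P_0(\vartheta)\prod_t\phi_*(y_t-u_t(d_t)^\top\vartheta)$, where $d_t$ is a function of $y_1,\dots,y_{t-1}$. Once $y$ is fixed, $A$, $Z$ and $\hat g$ are constant. As a function of $\vartheta$, the density $P$ is $C^1$, and it decays rapidly together with its gradient. The divergence of $\vartheta\mapsto P\,Z(\hat g-\Gamma\vartheta)$ therefore integrates to zero:
\[
\int\tr(\Gamma Z)\,P\,d\vartheta=\int(\hat g-\Gamma\vartheta)^\top Z^\top\nabla_\vartheta P\,d\vartheta .
\]
We have $\nabla_\vartheta P=P\,(\nabla\log P_0-A^\top\xi)$ where $P>0$, and $\nabla_\vartheta P=0$ elsewhere. Integrate over $y$ and the seed, and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{corollary}\label{cor:base}
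For every $m$, we have $\risk(m)\gtrsim(\sigma+L)\,n/\sqrt m$.
\end{corollary}

\begin{proof}
Take $f(d)=\vartheta^\top d$ with $\vartheta\sim N(0,R^2I)$, and $Z=\Gamma=I$. The terms of $A^\top\xi=\sum_t\xi_td_t$ are martingale differences, so $\|A^\top\xi\|_{L^2}^2\le mI_*$. Lemma~\ref{lem:trees} gives $n\le\mathcal E(\sqrt n/R+\sqrt{mI_*})$. The Bayes error $\mathcal E$ is at most the worst-case error of the procedure. Let $R\to\infty$ in cases (a) and (b).
\end{proof}

\subsection{Invisible Drifts}

Let $\mathcal X$ be the space of pairs $(f,\mu_0)$, where $f\in\Pq$ and $\mu_0$ is a polynomial of degree less than $p$. Call functions $\psi_1,\dots,\psi_M\in C^p(\R)$ \emph{admissible} if $\mu_c=\sum_ic_i\psi_i$ satisfies $|\mu_c^{(p)}|\le L/2$ whenever $\|c\|_\infty\le1$. A triple $(f,\mu_0,c)\in\mathcal X\times\R^M$ is \emph{invisible} to a design if
\[
f(d_t)+\mu_0(t)+\mu_c(t)=0,\qquad t=1,\dots,m .
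\]
Write $\Gamma(f,\mu_0,c)=\nabla f(0)$.

\begin{lemma}[Reduction to fixed designs]\label{lem:reduce}
Fix admissible functions $\psi_1,\dots,\psi_M$. Suppose that for every design there is a linear map $Z=(Z_1,Z_2):\R^n\to\mathcal X\times\R^M$ whose values are invisible to that design, with $\|Z_2\|\le1$ and $\tr(\Gamma Z)\ge\tau$. Then $\risk(m)\ge\tau/(\pi\sqrt M)$.
\end{lemma}

\begin{proof}
Let $\vartheta=(f,\mu_0,c)$. Give its coordinates in a fixed basis of $\mathcal X$ the law $N(0,R^2)$, give the $c_i$ the density $\phi$, and use disturbances of kind (b). The total drift lies in $\mathcal M_p$. In the notation of Lemma~\ref{lem:trees}, the map $Z_{\mathbf d}$ provided for the design $\mathbf d$ satisfies $A(\mathbf d)Z_{\mathbf d}=0$.

Fix $\eta>0$. The open sets $\{\mathbf d':\|A(\mathbf d')Z_{\mathbf d}\|<\eta\}$ cover the compact set of designs. A finite subcover yields a measurable choice $Z(\mathbf d)$ that takes finitely many values and satisfies $\|AZ\|\le\eta$, $\|Z_2\|\le1$ and $\tr(\Gamma Z)\ge\tau$ for every design. Lemma~\ref{lem:trees} gives
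\[
\tau\le\mathcal E\,\bigl(C_\eta/R+\pi\sqrt M+\eta\sqrt{mI_*}\bigr),
\]
where $C_\eta<\infty$ does not depend on $R$. Bound $\mathcal E$ by the worst-case error of the procedure, let $R\to\infty$, and then let $\eta\to0$.
\end{proof}

Call a design \emph{degenerate} if some invisible triple $(f,\mu_0,0)$ has $\nabla f(0)\ne0$. Every design that is not determining is degenerate. For a degenerate design, a large multiple of the map $v\mapsto(\nabla f(0)^\top v)(f,\mu_0,0)$ meets the requirements of Lemma~\ref{lem:reduce}, whatever $\tau$ is.

\begin{proposition}[Few spare evaluations]\label{prop:hidden}
If $r\ge1$ and $1\le k+1\le n/72$, then
\[
\risk(m)\gtrsim L\sqrt{k+1}\,\Bigl(\frac m{k+1}\Bigr)^r .
\]
\end{proposition}

\begin{proof}
Put $N=36(q+1)(k+1)$ and $\ell=m/N$. Then $\ell\ge1$, since $N\le(q+1)n/2\le m$. Define
\[
\psi_{\nu,e}(t)=\gamma L\ell^p\,\chi(t/\ell-\nu)\,(t/\ell-\nu)^e,\qquad0\le\nu\le N,\quad0\le e\le q-1 .
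\]
There are $M=q(N+1)\asymp k+1$ such functions, and each point lies in at most $2q$ of their supports. They are admissible for a suitable $\gamma>0$ depending only on $p$ and $q$.

It remains to construct $Z$ for a determining design. By Theorem~\ref{thm:structure}, such a design contains $J=\lceil n/2\rceil$ disjoint line stencils $B_j$, with unit directions $v_j$. On each stencil there are weights $w_t$ with $\sum_{t\in B_j}w_ta_t=1$ and $\sum_{t\in B_j}w_ta_t^e=0$ for $2\le e\le q$. Thus
\begin{equation}\label{eq:line}
\sum_{t\in B_j}w_tf(d_t)=v_j^\top\nabla f(0)\qquad\text{for }f\in\Pq\text{ with }f(0)=0 .
\end{equation}
Define $\Lambda_j\in\R^M$ by $\Lambda_j^\top c=\sum_{t\in B_j}w_t\mu_c(t)$.

\emph{Step 1: every stencil responds to the drift.} Since $|a_t|\le1$, some $t_*\in B_j$ has $|w_{t_*}|\ge1/q$. Let $\nu$ be an integer nearest to $t_*/\ell$, and put $x_t=t/\ell-\nu$. Let $u(x)$ be the product of the factors $x-x_t$ over those $t\in B_j\setminus\{t_*\}$ with $|x_t|<1$. Its degree is at most $q-1$, and its coefficients have absolute sum at most $2^{q-1}$. The function $\chi u$ vanishes at $x_t$ for all $t\in B_j\setminus\{t_*\}$. At $x_{t_*}$ its modulus is at least $\ell^{-(q-1)}$, because distinct times differ by at least one. Testing $\Lambda_j$ on the corresponding combination of the $\psi_{\nu,e}$ gives
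\begin{equation}\label{eq:row}
\|\Lambda_j\|\ge\frac{\gamma L\ell^{p-q+1}}{q\,2^{q-1}}\gtrsim L\ell^r .
\end{equation}

\emph{Step 2: the response is large on a large subspace.} Let $H$ be the $J\times M$ matrix with rows $\Lambda_j^\top/\|\Lambda_j\|$. Each $\psi_{\nu,e}$ is nonzero at no more than $3\ell$ integers, and the stencils are disjoint. So each column of $H$ has at most $3\ell$ nonzero entries. Applying the Cauchy--Schwarz inequality on the support of each row gives $\|H\|^2\le3\ell$.

The trace of $H^\top H$ is $J$, and its eigenvalues below $J/(2M)$ sum to at most $J/2$. Since $m\le2(q+1)J$, the number of remaining eigenvalues is at least
\[
\frac J{6\ell}=\frac{JN}{6m}\ge\frac N{12(q+1)}=3(k+1).
\]
Let $E_0$ be the span of their eigenvectors. By \eqref{eq:row},
\begin{equation}\label{eq:response}
\sum_j(\Lambda_j^\top c)^2\gtrsim L^2\ell^{2r}\frac J{k+1}\|c\|^2,\qquad c\in E_0 .
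\end{equation}

\emph{Step 3: hiding the drift.} The data space has codimension at most $k$. Hence $(\mu_c(t))_t\in\mathcal D$ on a subspace $E_1\subseteq E_0$ of codimension at most $k$. For $c\in E_1$, choose $f_c\in\Pq$ linearly in $c$ so that $f_c(0)=0$ and $(f_c,0,c)$ is invisible. Write $g_c=\nabla f_c(0)$. By \eqref{eq:line}, $v_j^\top g_c=-\Lambda_j^\top c$.

The matrix $\sum_jv_jv_j^\top$ has trace $J$, so at most $k$ of its eigenvalues exceed $J/(k+1)$. Let $E_2$ consist of those $c\in E_1$ for which $g_c$ is orthogonal to the corresponding eigenvectors. Then $\dim E_2\ge k+1$, and
\begin{equation}\label{eq:frame}
\sum_j(\Lambda_j^\top c)^2=\sum_j(v_j^\top g_c)^2\le\frac J{k+1}\|g_c\|^2,\qquad c\in E_2 .
\end{equation}
Together with \eqref{eq:response}, this gives $\|g_c\|\gtrsim L\ell^r\|c\|$ on $E_2$.

By the singular value decomposition, there are an orthonormal basis $(c_i)$ of $E_2$ and orthonormal vectors $o_i\in\R^n$ such that $g_{c_i}=s_io_i$ with $s_i\gtrsim L\ell^r$. The map $Zv=\sum_i(o_i^\top v)(f_{c_i},0,c_i)$ has invisible values, and it satisfies $\|Z_2\|\le1$ and $\tr(\Gamma Z)=\sum_is_i\gtrsim(k+1)L\ell^r$. The claim follows from Lemma~\ref{lem:reduce}, since $M\asymp k+1$ and $\ell\asymp m/(k+1)$.
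\end{proof}

\subsection{The Minimax Risk}

\begin{theorem}[Minimax gradient recovery]\label{thm:main}
Let $n,p,q\ge1$, $h,L>0$ and $\sigma\ge0$, and define $k$, $r$ and $\alpha$ by \eqref{eq:params}.
\begin{enumerate}
\item[\rm(i)] If $k<0$, or if $k=0$ and $p\ge q$, then $\risk(m)=\infty$.
\item[\rm(ii)] For every $k\ge0$,
\[
\risk(m)\gtrsim\frac{n}{h\sqrt m}\Bigl[\sigma+L\Bigl(\frac m{k+1}\Bigr)^{\alpha}\Bigr].
\]
\item[\rm(iii)] For every $k\ge r$, Algorithm~1 attains this bound up to a factor depending only on $p$ and $q$. It is nonadaptive and linear, and it is deterministic when $m\le(q+r)n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part (i), it suffices to show that every design is degenerate, since Lemma~\ref{lem:reduce} then applies with $M=1$, $\psi_1=0$ and arbitrary $\tau$. If $k<0$, no design is determining. Suppose that $k=0$, $p\ge q$, and the design is determining. By Theorem~\ref{thm:structure}, $\mathcal D=\R^m$ and there is a line stencil $B$, with $d_t=a_tv$ on $B$. Choose $\mu_0$ of degree at most $q-1<p$ with $\mu_0(t)=-a_t$ on $B$. Choose $f\in\Pq$ with $f(0)=0$ and $f(d_t)=-\mu_0(t)$ for all $t$. The polynomial $f(av)-a$ has $q+1$ distinct zeros, so it vanishes identically. Thus $v^\top\nabla f(0)=1$, and the design is degenerate.

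For part (ii), Corollary~\ref{cor:base} gives the term in $\sigma$. It also gives the term in $L$ if $r=0$, since then $\alpha=0$, and if $k+1>n/72$, since then $m/(k+1)\le72q+1$. In the remaining case $m\asymp n$ and $\alpha=r-\frac12$. Proposition~\ref{prop:hidden} then gives $\risk(m)\gtrsim L\sqrt m\,(m/(k+1))^\alpha$, as required.

For part (iii), the groups have size at most $2n/b$ and estimate orthogonal components of the gradient. By Proposition~\ref{prop:group}, the root-mean-square error of one pass is
\begin{equation}\label{eq:pass}
\lesssim\sqrt n\,\bigl[\sigma+L(n/b)^\alpha\bigr].
\end{equation}
Let $m\le m_0$, so that $m\asymp n$. If $r=0$, then $\alpha=0$. Otherwise $b=\lfloor k/r\rfloor\ge(k+1)/(2r)$. In both cases \eqref{eq:pass} gives the claim. If $m>m_0$, then $b=n$. A pass with sign $\epsilon$ is exact for $f(\epsilon\,\cdot)$, so its error is $\epsilon$ times a fixed linear function of the drift and noise during that pass. These errors are independent and have mean zero. Averaging $\lfloor m/m_0\rfloor\gtrsim m/n$ of them gives an error $\lesssim(\sigma+L)n/\sqrt m$.
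\end{proof}

The oblique directions \eqref{eq:V} cannot be replaced by coordinate directions.

\begin{corollary}\label{cor:axes}
Under the hypotheses of Proposition~\ref{prop:hidden}, every procedure that queries only points on the coordinate axes has worst-case error
\[
\gtrsim\frac Lh\sqrt n\,\Bigl(\frac m{k+1}\Bigr)^r .
\]
This exceeds the drift term in \eqref{eq:rate} by a factor of order $\sqrt{n/(k+1)}$.
\end{corollary}

\begin{proof}
Such designs form a compact set, so Lemma~\ref{lem:reduce} applies to them. In a determining design, the $j$th axis carries at least $q$ distinct nonzero points. Otherwise $x_j\prod_a(x_j-a)$, with the product over these points, would contradict the definition. At least $n-k$ axes therefore carry exactly $q$ nonzero queries. Take the stencils in Proposition~\ref{prop:hidden} from these axes. The $v_j$ are then orthonormal, and the factor $J/(k+1)$ in \eqref{eq:frame} can be replaced by $1$.
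\end{proof}

\subsection{Oracle Complexity for Smooth Objectives}\label{sec:complexity}

The same designs apply to objectives that are not polynomials. The following consequence uses the standard analysis of inexact gradient descent, and we do not claim that it is optimal among optimization methods.

\begin{corollary}
Let $f\ge f_{\rm low}$ have an $L_g$-Lipschitz gradient. Suppose that $f(x+d)$ differs from its Taylor polynomial of degree $q$ at $x$ by at most $L_f\|d\|^{q+1}$ for all $x$ and $d$, where $L_f>0$. Let $r\le k\le rn$, and set
\[
\bar\sigma=\sigma+L\bigl(m/(k+1)\bigr)^\alpha,\qquad h=(\bar\sigma/L_f)^{1/(q+1)} .
\]
Let $x_{i+1}=x_i-\hat g_i/L_g$, where $\hat g_i$ is computed by Algorithm~1 centered at $x_i$. Then, for every $\mu\in\mathcal M_p$, at most $Km$ evaluations give
\[
\frac1K\sum_{i<K}\E\|\nabla f(x_i)\|^2\le\frac{2L_g(f(x_0)-f_{\rm low})}K+C_{p,q}\,n\,L_f^{2/(q+1)}\bar\sigma^{2q/(q+1)} .
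\]
\end{corollary}

\begin{proof}
Put $e_i=\hat g_i-\nabla f(x_i)$. Theorem~\ref{thm:main}(iii), together with Proposition~\ref{prop:group}(ii) applied to the Taylor remainder, gives $\|e_i\|_{L^2}\lesssim\sqrt n(\bar\sigma/h+L_fh^q)$. Smoothness gives $f(x_{i+1})\le f(x_i)-(\|\nabla f(x_i)\|^2-\|e_i\|^2)/(2L_g)$. Sum over $i$ and take expectations.
\end{proof}

\section{Worked Examples}\label{sec:examples}

The examples in this section are exact calculations; no computer experiments are reported. Table~\ref{tab:rates} specializes Theorem~\ref{thm:main} to the drift class $p=2$ considered in \cite{YX}.

\begin{table}[ht]
\centering
\caption{Order of the minimax error when $|\mu''|\le L$.}\label{tab:rates}
\smallskip
\begin{tabular}{cccc}
\toprule
Order $q$ & Least budget & $h\,\risk$ at the least budget & $h\,\risk$ at $m=(q+1)n+1$\\
\midrule
$1$ & $n+2$ & $\sqrt n\,\sigma+n^2L$ & $\sqrt n\,(\sigma+L)$\\
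$2$ & $2n+1$ & $\sqrt n\,\sigma+nL$ & $\sqrt n\,(\sigma+L)$\\
$\ge3$ & $qn$ & $\sqrt n\,(\sigma+L)$ & $\sqrt n\,(\sigma+L)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Formulas of Orders Three and Four}\label{sec:formulas}

Let $a_\pm=(\sqrt3-1\pm12^{1/4})/2$, so that $a_-\approx-0.5646$ and $a_+\approx1.2966$. Their sum is $\sqrt3-1$ and their product is $1-\sqrt3$, which gives $a_-^2+a_+^2=a_-^3+a_+^3=2$. For a step size $\Delta$, evaluate at $a_-\Delta$, $\Delta$ and $a_+\Delta$, in this order. The formula
\[
f'(0)\approx\frac{-F_1+2F_2-F_3}{(3-\sqrt3)\,\Delta}
\]
is exact for every cubic under every affine drift.

Similarly, evaluate at $-3^{1/3}\Delta$, $-\Delta$, $\Delta$ and $3^{1/3}\Delta$. The formula
\[
f'(0)\approx\frac{F_1-3F_2+3F_3-F_4}{(6-2\cdot3^{1/3})\,\Delta}
\]
is exact for every quartic under every quadratic drift.

\subsection{The Budget $2n+1$ and the TOBYQA Model}\label{sec:tobyqa}

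Let $p=q=2$, and number the times $0,\dots,2n$. The initial design of \cite{YX} evaluates $0$ at time $0$, $he_j$ at time $2j-1$, and $-he_j$ at time $2j$. The convex quadratic
\[
f(x)=\sum_{j=1}^n\Bigl[\bigl(2j-\tfrac12\bigr)\frac{x_j^2}{h^2}-\frac{x_j}{2h}\Bigr]
\]
satisfies $f(d_t)=t$ for all $t$. It produces the same data as the zero objective under the drift $\mu(t)=t$, although $\|\nabla f(0)\|=\sqrt n/(2h)$. Taking multiples of $f$ shows that every estimator on this design has infinite worst-case error on $\mathcal P_2\times\mathcal M_2$.

The sweep design keeps the budget and the initial evaluation of the center. Put $\theta_j=\sqrt{1-1/(2j)}$, and evaluate $-\theta_jhv_j$ at time $2j-1$ and $hv_j$ at time $2j$. On each line the elapsed time is now proportional to the squared displacement, so a linear drift looks like pure curvature. Formula \eqref{eq:estimate} becomes
\[
v_j^\top\hat g=\frac{(F_{2j}-F_0)-\theta_j^{-2}(F_{2j-1}-F_0)}{h\,(1+\theta_j^{-1})} .
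\]
For $h=1$, the kernel $K_j$ is a hat function on $[0,2j]$ of height at most $\frac12$, so $\kappa^2\le n/6$. With the directions \eqref{eq:V}, the drift error is at most $\sqrt2\,\kappa L\sqrt{2n}/h\le\sqrt{2/3}\,nL/h$. By Corollary~\ref{cor:axes}, sampling on the axes costs at least a constant multiple of $n^{3/2}L/h$ for large $n$.

This design can be used with the model of \cite{YX} unchanged. That model is a quadratic plus a linear drift, chosen to minimize one quarter of the squared Frobenius norm of its Hessian plus $\rho/2$ times the sum of squared residuals. The $v_j$ are linearly independent, so quadratics interpolate arbitrary data on the sweep design. The optimal value is therefore bounded in $\rho$, and the residual vector $e_\rho$ tends to zero as $\rho\to\infty$. Since $W$ is exact on the model, the model gradient equals $W(F-e_\rho)$. It converges to the estimate $WF$, which attains the minimax rate.

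\subsection{Budgets between $qn$ and $qn+r$}

\begin{remark}\label{rem:window}
For $q=1$ the risk is infinite whenever $k<r=p$. Indeed, a nondegenerate design requires the $n$-dimensional space $U$ to meet the values of polynomial drifts only in $0$. This gives $m\ge n+\min\{p,m\}$, and hence $m\ge n+p$. Together with Theorem~\ref{thm:main}, this covers every budget and every order when $p\le2$.

In general, the condition $k\ge r$ is not necessary for finite risk. Let $q=2$, $p=5$, $n\ge4$ and $m=2n+3$, so that $k=3<4=r$. Number the times $-(n+1),\dots,n+1$. Query $he_1$ at times $\pm3$ and $4$, and $-he_1$ at time $-4$. Query $he_2$ at times $\pm5$, and $-he_2$ at time $0$. Assign the remaining pairs of times $\pm t$ to the pairs $\pm he_j$ with $j\ge3$.

Suppose that $f(d_t)+\mu_0(t)=0$ for all $t$, with $f\in\mathcal P_2$ and $\deg\mu_0\le4$. The odd part of $\mu_0$ vanishes at $3$ and $5$, so $\mu_0$ is even. Then $\mu_0(3)=\mu_0(4)$ makes $\mu_0-\mu_0(0)$ a multiple of $t^4-(3^2+4^2)t^2$. Since $3^2+4^2=5^2$, we obtain $\mu_0(5)=\mu_0(0)$. All central differences of $f$ vanish, and so $\nabla f(0)=0$. Some linear formula is therefore exact for all quadratics under all quartic drifts, and its risk is finite by Taylor's theorem.
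\end{remark}

\section{Conclusion}

We have determined the minimax error of order-$q$ gradient recovery under noise and smooth additive drift, in every dimension and for every budget $m\ge qn+(p-q+1)_+$. The evaluations that remove the higher-order terms of the objective can also remove polynomial drift of degree $q-2$. Beyond that degree, the error is governed by the fraction of spare evaluations. With $O(n)$ evaluations, adaptivity, randomization and nonlinear estimation improve on a fixed linear formula by at most a constant factor.

Our bounds do not track the dependence of the constants on $p$ and $q$, and in particular the growth of the sweep weights with the order. For $q\ge2$ and $p>q$, the least budget with finite risk remains open; Remark~\ref{rem:window} suggests that it depends on the arithmetic of the timestamps. We have also treated each gradient separately. Model-based methods reuse samples as the center moves, and the optimal accuracy under such reuse is not addressed here.

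\end{document}
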